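# Nash Equilibrium Seeking for Strongly Monotone Games in Second-order Systems with a Single Shared Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many controller states $N$ double-integrator players need to reach a Nash equilibrium without velocity measurement. Actions are scalar, and the pseudo-gradient is $m$-strongly monotone and $h$-Lipschitz, with $m,h$ known and $\kappa=h/m>1$. It is proven that one scalar high-pass filter, whose output is broadcast to all players, gives global exponential convergence for every $N$. The price is a spread between the players' gradient gains. We quantify it for smooth, time-invariant, game-independent strategies with positive gains, whose rest state is determined by the equilibrium and is locally exponentially stable. With $1\le r\le N$ states and $n=\lceil N/r\rceil$, the infimal ratio of largest to smallest gain is exactly $\kappa^{n-1}$ for potential games, where convergence is also global. For general games and $r=1$, it is exactly $(\kappa+\sqrt{\kappa^2-1})^{2(N-1)}$. If global convergence is required in general games, it lies between $(\kappa+\sqrt{\kappa^2-1})^{2(n-1)}$ and $(9\kappa)^{4(n-1)}$. For games over connected undirected networks, a sufficiently fast leader-following consensus protocol is shown to provide velocity estimates by itself, so that no filter has to be added.

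## I. Introduction

Nash equilibrium seeking for players with second-order or higher-order dynamics has mostly been studied under state feedback. Multi-integrator players were treated in [1], [2]. The recent design in [3] uses one controller state per action coordinate together with the derivatives of the action. Ye, Yin and Yin [4] removed the velocity measurement for $N$ double integrators by an observer with $2N$ states. They then asked whether a lower order is possible, and reached $N$ states by giving each player a high-pass filter. An output feedback design for high-order nonlinear players, again with one observer per player, was given in [5]. **However, these velocity-free strategies reconstruct every velocity separately, so their order grows with the number of players. To our knowledge, the least possible order, and what must be paid to attain it, have not been studied.**

Low-order compensators are classical outside games. If the pseudo-gradient is linear and known, the theorem of Brasch and Pearson [6] gives a centralized first-order stabilizer, whose coefficients depend on the whole game. For Euler–Lagrange systems, Ortega, Loría, Kelly and Praly [7] injected damping by a dynamic extension under a dissipation propagation condition. Rank-one damping of linear vibrations was studied in [8], and parameter-independent stability of partially damped networks in [9]. Those works concern known linear plants or forces with a potential. In a game, the forces are nonlinear and generally have no potential, and the strategy must be fixed without knowing the costs (compare the uncoupled dynamics of [10]). We address this by separating the players' gains, an idea that goes back to Fisher and Fuller [11] for a fixed matrix.

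The contributions, for the games and strategies specified in Section II, are as follows.

1. The order is reduced from $N$ in [4] to one, which is minimal. Global exponential convergence is retained under the assumptions of [4], provided that the filter output is broadcast and the gains are sufficiently separated.
2. A strategy with $r$ states is shown to need a gain spread exponential in $\lceil N/r\rceil-1$. The exact threshold is found for potential games with any $r$, and for local stability in general games with $r=1$. For global convergence in general games, the upper and lower bounds differ in the base of the exponential.
3. For networked games, the observer and the filter in the distributed strategies of [4] are shown to be unnecessary when the consensus gain is large. This design uses equal gains and no broadcast.

Section II states the problem, and Section III gives the lower bounds and the shared-filter strategies. Section IV treats networked games, Section V works out an example, and Section VI concludes.

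## II. Problem Formulation

**Problem 1.** Consider $N\ge2$ players with dynamics
$$\dot x_i=v_i,\qquad \dot v_i=u_i,\qquad x_i,v_i,u_i\in\mathbb R,\tag{1}$$
and costs $f_i(\mathbf x)$, where $\mathbf x=[x_1,\dots,x_N]^T$. The velocity $\mathbf v$ is not measured. Find the least number of controller states, and the gains they require, for driving $\mathbf x$ to the Nash equilibrium and $\mathbf v$ to zero.

Let $\mathcal P_i=\partial f_i/\partial x_i$ and $\mathcal P=[\mathcal P_1,\dots,\mathcal P_N]^T$, and let $H(\mathbf x)$ be the Jacobian of $\mathcal P$. Fix $0<m<h$ and put
$$\kappa=h/m,\qquad \Lambda=\big(\kappa+\sqrt{\kappa^2-1}\big)^2 .$$
Norms are Euclidean or spectral, $\mathrm i$ is the imaginary unit, and $\xi^\dagger$ is the conjugate transpose of $\xi$. We use the assumptions of [4].

**Assumption 1.** Every $f_i$ is of class $C^2$.

**Assumption 2.** $(\mathbf x-\mathbf x')^T(\mathcal P(\mathbf x)-\mathcal P(\mathbf x'))\ge m\|\mathbf x-\mathbf x'\|^2$ for all $\mathbf x,\mathbf x'$.

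**Assumption 3.** $\|H(\mathbf x)\|\le h$ for all $\mathbf x$.

Let $\mathscr G$ be the class of these games. Each has a unique Nash equilibrium $\mathbf x^*$, which is the unique zero of $\mathcal P$. Let $\mathscr G_{\rm pot}\subset\mathscr G$ consist of the potential games, in which $\mathcal P=\nabla\Phi$ for some $\Phi$. Every linear map $\mathbf x\mapsto H\mathbf x$ is a pseudo-gradient, as is seen by taking $f_i=\frac12H_{ii}x_i^2+x_i\sum_{j\ne i}H_{ij}x_j$.

A *strategy of order $r$* has the form
$$u_i=g_i(\mathbf x,\mathbf w,\mathcal P_i(\mathbf x)),\qquad \dot{\mathbf w}=F(\mathbf x,\mathbf w,\mathcal P(\mathbf x)),\qquad \mathbf w\in\mathbb R^r,\tag{2}$$
and comes with a rest map $\mathbf w^\circ$ such that
$$g_i(\mathbf x,\mathbf w^\circ(\mathbf x),0)=0,\qquad F(\mathbf x,\mathbf w^\circ(\mathbf x),0)=0\qquad\text{for all }\mathbf x.\tag{3}$$
The maps $g_i,F,\mathbf w^\circ$ are $C^1$. They may depend on $N,m,h$, but not otherwise on the game. Condition (3) says that the loop can rest at $\mathbf x$ whenever $\mathbf x$ is the Nash equilibrium.

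The *gain* $k_i$ is minus the derivative of $g_i$ in its last argument at $(0,\mathbf w^\circ(0),0)$. We require $k_i>0$ and label the players so that $k_1\ge\dots\ge k_N$. The *gain spread* is $k_1/k_N$, and we write $M=\operatorname{diag}(1/k_1,\dots,1/k_N)$.

A strategy *solves* a class of games if $(\mathbf x^*,0,\mathbf w^\circ(\mathbf x^*))$ is locally exponentially stable for every game in the class. It solves the class *globally* if this equilibrium is also globally asymptotically stable.

**Remark 1.** The centralized observer-based and filter-based strategies of [4] have orders $2N$ and $N$, and both have gain spread one. Formulation (2) also allows nonlinear laws and states that are read by several players.

## III. Main Results

We first derive conditions that every strategy must meet. A shared-filter strategy is then introduced and analyzed, for potential games and for general games in turn.

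### A. Necessary conditions for reduced-order seeking

**Theorem 1.** Consider a strategy of order $r$.

(a) If it solves $\mathscr G_{\rm pot}$, then every $g_i$ depends on $\mathbf w$. In particular, $r\ge1$.

(b) If it solves $\mathscr G_{\rm pot}$, then $k_i>\kappa k_{i+r}$ for $1\le i\le N-r$.

(c) If it solves $\mathscr G$, then $k_i>\Lambda k_{i+r}$ for $1\le i\le N-r$.

*Proof.* Let $G=\partial g/\partial\mathbf w\in\mathbb R^{N\times r}$ at $(0,\mathbf w^\circ(0),0)$, and let $W$ be the Jacobian of $\mathbf w^\circ$ at $0$. Differentiating (3) gives $\partial g/\partial\mathbf x=-GW$. For a game with $\mathcal P(\mathbf x)=H\mathbf x$, the linearized loop therefore satisfies
$$M\ddot{\mathbf x}=-H\mathbf x+MG\big(\mathbf w-\mathbf w^\circ(0)-W\mathbf x\big).$$
Suppose that a real vector $\ell\ne0$ and a number $\lambda>0$ satisfy
$$\ell^TMG=0,\qquad H^T\ell=\lambda M\ell.\tag{4}$$
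Then $\zeta=\ell^TM\mathbf x$ obeys $\ddot\zeta=-\lambda\zeta$, so the linearization is not Hurwitz. An equilibrium of a $C^1$ autonomous system is exponentially stable if and only if its linearization is Hurwitz [12, Corollary 4.3]. It thus suffices to obtain (4), for a game in the relevant class, whenever a conclusion fails.

(a) If $g_i$ does not depend on $\mathbf w$, take for $\ell$ the $i$th unit vector, with $H=mI$ and $\lambda=mk_i$.

For (b) and (c), choose a unit vector $\ell$ supported on $\{i,\dots,i+r\}$ with $\ell^TMG=0$. It exists because there are $r$ equations in $r+1$ unknowns.

(b) Suppose that $k_i\le\kappa k_{i+r}$. Let $H$ be diagonal, with $H_{jj}=mk_i/k_j$ for $i\le j\le i+r$ and $H_{jj}=m$ otherwise. These entries lie in $[m,h]$, and (4) holds with $\lambda=mk_i$.

(c) Suppose that $k_i\le\Lambda k_{i+r}$, and put $\mu_-=1/k_i$ and $\mu_+=1/k_{i+r}$. As in the usual proof of the Kantorovich inequality, $\ell^T(M-\mu_-I)(\mu_+I-M)\ell\ge0$ gives
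$$(\mu_-+\mu_+)\,\ell^TM\ell\ge\|M\ell\|^2+\mu_-\mu_+\ge2\sqrt{\mu_-\mu_+}\,\|M\ell\|.$$
Hence the angle $\vartheta$ between $\ell$ and $M\ell$ satisfies
$$\cos\vartheta\ge\frac{2}{\sqrt\Lambda+1/\sqrt\Lambda}=\frac1\kappa .$$
Let $Q$ rotate $\ell$ to $M\ell/\|M\ell\|$ in their common plane and fix its orthogonal complement, with $Q=I$ if $\vartheta=0$. Then $H=hQ^T$ satisfies $\|H\|=h$ and $H+H^T\succeq2h\cos\vartheta\,I\succeq2mI$. Moreover, (4) holds with $\lambda=h/\|M\ell\|$. ∎

**Remark 2.** By (a), $r\ge N$ if each controller state is read by only one player. By (b), $r\ge N$ if the gains are equal. The order of the filter in [4] is therefore optimal under either restriction, and a further reduction must give up both.

### B. A shared-filter strategy and its convergence in potential games

Let $1\le r\le N$. Put player $i$ in the group $\sigma(i)\in\{1,\dots,r\}$ with $\sigma(i)\equiv i\pmod r$. Given weights $\beta_i>0$, define $B\in\mathbb R^{N\times r}$ by $B_{i,\sigma(i)}=\beta_i$, with all other entries zero. For $\nu>0$, the strategy is
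$$u_i=-k_i\big(\mathcal P_i(\mathbf x)+\beta_iy_{\sigma(i)}\big),\qquad \mathbf y=\nu(B^T\mathbf x-\mathbf w),\qquad \dot{\mathbf w}=\mathbf y.\tag{5}$$
It has order $r$ and rest map $\mathbf w^\circ(\mathbf x)=B^T\mathbf x$. The closed loop is the globally Lipschitz system
$$\dot{\mathbf x}=\mathbf v,\qquad M\dot{\mathbf v}=-\mathcal P(\mathbf x)-B\mathbf y,\qquad \dot{\mathbf y}=\nu(B^T\mathbf v-\mathbf y).\tag{6}$$

**Remark 3.** For $r=N$, $\beta_i=1$ and equal gains, (5) is the filter-based strategy of [4]. For $r=1$, the aggregate $\sum_i\beta_ix_i$ passes through the single filter $\nu s/(s+\nu)$. Each player then uses only that output and its own partial gradient.

If $\mathcal P=\nabla\Phi$, the usual energy function (cf. [7]) satisfies
$$V=\Phi(\mathbf x)-\Phi(\mathbf x^*)+\tfrac12\mathbf v^TM\mathbf v+\tfrac1{2\nu}\|\mathbf y\|^2,\qquad \dot V=-\|\mathbf y\|^2.\tag{7}$$
The difficulty is to exclude, for all games at once, oscillations that the filters cannot see. The next lemma shows that weights proportional to $k_i^{-1/2}$ do this with no loss relative to Theorem 1.

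**Lemma 1.** Let $c>\delta>0$, $a>0$ and $\beta_i=a/\sqrt{k_i}$. Suppose that $k_i/k_{i+r}>(c+\delta)/(c-\delta)$ for $1\le i\le N-r$. Then there is $\epsilon>0$ such that
$$\|(cI-\lambda M)\xi\|\ge(\delta+\epsilon)\|\xi\|\tag{8}$$
for all $\lambda\in\mathbb R$ and all $\xi\in\mathbb C^N$ with $B^T\xi=0$.

*Proof.* On the unit sphere, the left side tends to infinity uniformly as $|\lambda|\to\infty$. By compactness, it suffices to prove that
$$\sum_jq_j|\xi_j|^2>0,\qquad q_j=(c-\lambda/k_j)^2-\delta^2,\tag{9}$$
for each real $\lambda$ and each nonzero $\xi\in\ker B^T$. The sum and the constraint both split over the groups, so we restrict all indices to one group. Since $\sum_j\beta_j\xi_j=0$, at least two entries of $\xi$ are nonzero.

Put $\alpha_j^\pm=(c\pm\delta)k_j$. The intervals $J_j=[\alpha_j^-,\alpha_j^+]$ are pairwise disjoint, and $q_j=(\lambda-\alpha_j^-)(\lambda-\alpha_j^+)/k_j^2$. Thus at most one $q_j$ is nonpositive, and (9) is clear unless $q_l<0$ for some $l$.

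In that case $\lambda$ is interior to $J_l$. The choice of weights gives
$$\frac{2\delta}{a^2}\frac{\beta_j^2}{q_j}=\frac1{\lambda-\alpha_j^+}-\frac1{\lambda-\alpha_j^-}$$
for every $j$. Consequently,
$$\frac{2\delta}{a^2}\sum_{j\ne l}\frac{\beta_j^2}{q_j}=\sum_{j\ne l}\int_{J_j}\frac{dt}{(\lambda-t)^2}<\int_{\mathbb R\setminus J_l}\frac{dt}{(\lambda-t)^2}=\frac{2\delta}{a^2}\frac{\beta_l^2}{|q_l|}.$$
The constraint and the Cauchy–Schwarz inequality now yield
$$\beta_l^2|\xi_l|^2\le\Big(\sum_{j\ne l}\frac{\beta_j^2}{q_j}\Big)\sum_{j\ne l}q_j|\xi_j|^2<\frac{\beta_l^2}{|q_l|}\sum_{j\ne l}q_j|\xi_j|^2,$$
which is (9). ∎

**Theorem 2.** Let $1\le r\le N$, and suppose that $k_i>\kappa k_{i+r}$ for $1\le i\le N-r$. Then, for all $a,\nu>0$, strategy (5) with $\beta_i=a/\sqrt{k_i}$ solves $\mathscr G_{\rm pot}$ globally.

*Proof.* Take $c=(h+m)/2$ and $\delta=(h-m)/2$, so that Lemma 1 applies. Since $H(\mathbf x)$ is symmetric with spectrum in $[m,h]$, we have $\|cI-H(\mathbf x)\|\le\delta$.

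The function $V$ in (7) is positive definite and radially unbounded. By LaSalle's invariance principle, it suffices to show that a solution which is bounded on $\mathbb R$ and has $\mathbf y\equiv0$ is the equilibrium. Along such a solution, $\mathbf v$ and $\dot{\mathbf v}$ are bounded, and (6) gives
$$B^T\mathbf v=0,\qquad M\ddot{\mathbf v}=-H(\mathbf x(t))\mathbf v.$$

Let $\chi$ be smooth, compactly supported and equal to one on $[-1,1]$. Put $\chi_\tau(t)=\chi(t/\tau)$ and $\varphi=\chi_\tau\mathbf v$. Then
$$c\varphi+M\ddot\varphi=(cI-H(\mathbf x(t)))\varphi+M(2\dot\chi_\tau\dot{\mathbf v}+\ddot\chi_\tau\mathbf v).$$
The last term has $L^2(\mathbb R)$ norm $O(\tau^{-1/2})$ as $\tau\to\infty$. The left side has Fourier transform $(cI-\omega^2M)\hat\varphi(\omega)$, and $B^T\hat\varphi(\omega)=0$. By (8) and Plancherel's theorem,
$$(\delta+\epsilon)\|\varphi\|_{L^2}\le\delta\|\varphi\|_{L^2}+O(\tau^{-1/2}).$$
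Hence $\int_{-\tau}^{\tau}\|\mathbf v\|^2dt\to0$, so $\mathbf v\equiv0$ and $\mathcal P(\mathbf x)=0$. This proves global asymptotic stability.

The linearization of (6) is the closed loop of the potential game with pseudo-gradient $H(\mathbf x^*)\mathbf x$. By what was just proven it is asymptotically stable, hence Hurwitz. Local exponential stability follows. ∎

### C. The exact threshold for a single filter in general games

Without a potential, (7) is unavailable, and the game forces can feed energy into an oscillation. Nevertheless, the condition in Theorem 1(c) is sufficient when $r=1$.

**Theorem 3.** Let $r=1$, and suppose that $k_i>\Lambda k_{i+1}$ for $1\le i<N$. Then, for all $a,\nu>0$, strategy (5) with $\beta_i=a/\sqrt{k_i}$ solves $\mathscr G$. For the games in $\mathscr G$ with quadratic costs, the equilibrium is globally exponentially stable.

*Proof.* Take $c=h^2/m$ and $\delta=\sqrt{c^2-h^2}$. Then $(c+\delta)/(c-\delta)=\Lambda$, so Lemma 1 applies. For real $\xi$, Assumptions 2–3 give
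$$\|(H(\mathbf x^*)-cI)\xi\|^2\le(h^2-2cm+c^2)\|\xi\|^2=\delta^2\|\xi\|^2.$$
Let $A(H)$ be the state matrix of (6) when $\mathcal P(\mathbf x)=H\mathbf x$. We show that $A(H)$ is Hurwitz for every real $H$ in the ball $\|H-cI\|\le\delta$, which proves both claims.

Write $B=\beta$. By (8), for real $\lambda$,
$$\text{no nonzero null vector of }H-\lambda M\text{ or }H^T-\lambda M\text{ is orthogonal to }\beta.\tag{10}$$
Suppose that $A(H)$ has an eigenvalue $\mathrm i\omega$, $\omega\in\mathbb R$, with eigenvector $(\xi,\mathrm i\omega\xi,\eta)$. Then
$$(H-\omega^2M)\xi=-\beta\eta,\qquad \eta=\phi\,\beta^T\xi,\qquad \phi=\frac{\mathrm i\omega\nu}{\nu+\mathrm i\omega}.\tag{11}$$
If $\omega=0$, then $\eta=0$, and $\xi=0$ because $H$ is invertible. If $\omega\neq0$, then $\phi$ is not real, and there are two cases.

- If $H-\omega^2M$ is singular, multiply the first equation by a nonzero left null vector. By (10), $\eta=0$. Then $\xi$ is a null vector with $\beta^T\xi=0$, so $\xi=0$.
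- If $H-\omega^2M$ is invertible, then $(1+\phi b)\eta=0$, where $b=\beta^T(H-\omega^2M)^{-1}\beta$ is real. Since $1+\phi b\ne0$, again $\eta=0$ and $\xi=0$.

Thus $A(H)$ has no eigenvalue on the imaginary axis for any $H$ in the ball. At $H=cI$, (7) shows that all solutions are bounded, so $A(cI)$ is Hurwitz. The ball is connected and eigenvalues vary continuously, so $A(H)$ is Hurwitz throughout it. ∎

### D. Global convergence in general games

For nonlinear games without a potential, we use different weights and a wider separation:
$$k_i\ge(9\kappa)^4k_{i+r}\quad(1\le i\le N-r),\qquad \beta_i=\Big(\frac{8\kappa h}{k_i}\Big)^{1/4},\qquad \nu\ge8\sqrt{\kappa hk_1}.\tag{12}$$
Define
$$Z(s)=\frac1h\Big(s^2M+\frac{\nu s}{s+\nu}BB^T\Big).$$
The next lemma bounds the shortage of passivity of $Z$ independently of $N$ and $r$.

**Lemma 2.** Suppose that (12) holds. For all $\omega\in\mathbb R$ and $\xi\in\mathbb C^N$, the vector $p=Z(\mathrm i\omega)\xi$ satisfies
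$$-\operatorname{Re}\xi^\dagger p\le\frac{4\|\xi\|^2+3\|p\|^2}{8\kappa}.\tag{13}$$

*Proof.* The matrix $Z$ is block diagonal over the groups. We therefore treat one group and number its members consecutively, in order of decreasing gain. The case $\omega=0$ is trivial, and $\omega<0$ follows by conjugation. For $\omega>0$, put
$$a=\sqrt{8\kappa},\qquad \rho=81\kappa^2,\qquad t_j=\frac{\omega}{\sqrt{hk_j}},\qquad \theta=\frac\omega\nu .$$
Then $t_{j+1}\ge\rho t_j$ and $\rho-2\ge a^4$. Since $\omega\beta_j^2/h=at_j$, the equation $p=Z(\mathrm i\omega)\xi$ reads
$$p_j=-t_j^2\xi_j+\sqrt{at_j}\,\eta,\qquad\text{where}\quad(\theta-\mathrm i)\eta=\sum_j\sqrt{at_j}\,\xi_j.\tag{14}$$
It follows that
$$-\operatorname{Re}\xi^\dagger p=\sum_jt_j^2|\xi_j|^2-\theta|\eta|^2\le\sum_jt_j^2|\xi_j|^2.\tag{15}$$
The indices with $t_j\le1/a$ contribute at most $\|\xi\|^2/a^2$ to the last sum. If there are no others, (13) holds.

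Otherwise, let $l$ be the first index with $t_l>1/a$. Define vectors $\zeta,\gamma,\pi$, indexed by $j\ge l$, and scalars $b,S,D$ by
$$\zeta_j=t_j\xi_j,\qquad\gamma_j=\sqrt{a/t_j},\qquad\pi_j=p_j/t_j,$$
$$b=\sum_{j<l}\sqrt{at_j}\,\xi_j,\qquad S=\|\gamma\|^2,\qquad D=S-\theta+\mathrm i .$$
Equation (14) gives $\zeta=\gamma\eta-\pi$ and $(\theta-\mathrm i)\eta=\gamma^T\zeta+b$. Hence $\eta=(\gamma^T\pi-b)/D$. Splitting $\pi$ into its components $\pi_\parallel$ and $\pi_\perp$, parallel and orthogonal to $\gamma$, we obtain
$$\zeta=-\pi_\perp+\frac{\theta-\mathrm i}{D}\,\pi_\parallel-\frac bD\,\gamma.\tag{16}$$
The growth of $t_j$ and the bound on $\nu$ give
$$\frac a{t_l}\le S\le\frac{\rho}{\rho-1}\frac a{t_l},\qquad S\theta\le\frac{81}{80}\cdot\frac{\sqrt8}{8}<\frac25.\tag{17}$$
We now estimate the three terms of (16).

First, the vector $\pi-(\pi_l/\gamma_l)\gamma$ has entries $p_j/t_j-\sqrt{t_l/t_j}\,p_l/t_l$, and its $l$th entry is zero. Therefore
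$$\|\pi_\perp\|\le\Big\|\pi-\frac{\pi_l}{\gamma_l}\gamma\Big\|\le\frac1{t_l}\bigg(\frac1\rho\Big(\sum_{j>l}|p_j|^2\Big)^{1/2}+\frac{|p_l|}{\sqrt{\rho-1}}\bigg)\le\frac{a\|p\|}{\sqrt{\rho-2}}\le\frac{\|p\|}a,$$
where we used the Cauchy–Schwarz inequality and $\rho^{-2}+(\rho-1)^{-1}\le(\rho-2)^{-1}$.

Second, (17) implies
$$|D|^2-S^2|\theta-\mathrm i|^2=1+\theta^2-2S\theta-S^2\theta^2>0.$$
Hence $|\theta-\mathrm i|/|D|\le1/S\le t_l/a$. Since $\|\pi_\parallel\|\le\|p\|/t_l$, the second term has norm at most $\|p\|/a$.

Third, $|D|\ge1$ and $|b|^2\le at_l\|\xi\|^2/(\rho-1)$. Thus
$$\Big\|\frac bD\gamma\Big\|^2\le S|b|^2\le\frac{a^2\rho}{(\rho-1)^2}\|\xi\|^2\le\frac{a^2}{\rho-2}\|\xi\|^2\le\frac{\|\xi\|^2}{a^2}.$$

The first two terms of (16) are orthogonal, so
$$\|\zeta\|^2\le\frac{(\sqrt2\|p\|+\|\xi\|)^2}{a^2}\le\frac{3(\|p\|^2+\|\xi\|^2)}{a^2}.$$
Adding the contribution of the indices $j<l$ in (15) proves (13). ∎

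**Theorem 4.** Let $1\le r\le N$, and suppose that (12) holds. For every game in $\mathscr G$, the equilibrium $(\mathbf x^*,0,0)$ of (6) is globally exponentially stable, with constants that are the same for all games in $\mathscr G$. In particular, one controller state suffices for every $N$.

*Proof.* Put $c=4\kappa/3$, $\tilde{\mathbf x}=\mathbf x-\mathbf x^*$ and $\mathbf e=c\tilde{\mathbf x}-\mathcal P(\mathbf x)/h$. By Assumptions 2–3,
$$\|\mathbf e\|^2\le\Big(c^2-\frac{2c}\kappa+1\Big)\|\tilde{\mathbf x}\|^2=\Big(c^2-\frac53\Big)\|\tilde{\mathbf x}\|^2.\tag{18}$$
The second equation of (6) becomes $M\dot{\mathbf v}=-hc\tilde{\mathbf x}-B\mathbf y+h\mathbf e$. With $E=(\tilde{\mathbf x},\mathbf v,\mathbf y)$, we can therefore write
$$\dot E=AE+B_0\mathbf e,\qquad\tilde{\mathbf x}=C_0E,$$
where $A,B_0,C_0$ do not depend on the game. The transfer matrix from $\mathbf e$ to $\tilde{\mathbf x}$ is $T(s)=(Z(s)+cI)^{-1}$.

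Since $2c/(8\kappa)=1/3$, Lemma 2 gives
$$\|(Z(\mathrm i\omega)+cI)\xi\|^2=\|p\|^2+2c\operatorname{Re}\xi^\dagger p+c^2\|\xi\|^2\ge\Big(c^2-\frac43\Big)\|\xi\|^2.\tag{19}$$
An eigenvalue $\mathrm i\omega$ of $A$ would make $Z(\mathrm i\omega)+cI$ singular, which (19) excludes. By (7) with $\Phi=hc\|\tilde{\mathbf x}\|^2/2$, the solutions of $\dot E=AE$ are bounded. Hence $A$ is Hurwitz. With $q=c^2-3/2>0$, (19) also gives $\sup_\omega\|T(\mathrm i\omega)\|^2<1/q$.

The strict bounded real lemma [13, Ch. 7] states that these two properties imply the existence of $X=X^T\succ0$ with
$$\begin{bmatrix}A^TX+XA+qC_0^TC_0&XB_0\\B_0^TX&-I\end{bmatrix}\prec0.$$
Thus, for some $\epsilon>0$, the function $V=E^TXE$ satisfies
$$\dot V\le-\epsilon\|E\|^2-q\|\tilde{\mathbf x}\|^2+\|\mathbf e\|^2\le-\epsilon\|E\|^2,$$
where the last step uses (18). Neither $X$ nor $\epsilon$ depends on the game. ∎

To summarize the trade-off, let $\Gamma_{\rm pot}(r)$, $\Gamma_{\rm loc}(r)$ and $\Gamma_{\rm glob}(r)$ be the infimal gain spreads of the order-$r$ strategies that solve $\mathscr G_{\rm pot}$, solve $\mathscr G$, and solve $\mathscr G$ globally, respectively.

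**Corollary 1.** Let $1\le r\le N$ and $n=\lceil N/r\rceil$. Then
$$\Gamma_{\rm pot}(r)=\kappa^{n-1},\qquad\Gamma_{\rm loc}(1)=\Lambda^{N-1},$$
$$\Lambda^{n-1}\le\Gamma_{\rm loc}(r)\le\Gamma_{\rm glob}(r)\le(9\kappa)^{4(n-1)}.$$
Moreover, for $\bar\Gamma>1$, the least order of a strategy that solves $\mathscr G_{\rm pot}$ with gain spread at most $\bar\Gamma$ is
$$\left\lceil\frac{N}{\lceil\log_\kappa\bar\Gamma\rceil}\right\rceil .$$
Both statements about $\mathscr G_{\rm pot}$ remain true if it must be solved globally.

*Proof.* For the lower bounds, apply Theorem 1 along the indices $1,1+r,\dots,1+(n-1)r$. For the upper bounds, take $k_i=R^{\,n-\lceil i/r\rceil}$, which has spread $R^{n-1}$. Theorems 2, 3 and 4 apply with $R>\kappa$, $R>\Lambda$ and $R=(9\kappa)^4$, respectively.

In particular, order $r$ is feasible for $\mathscr G_{\rm pot}$ with spread at most $\bar\Gamma$ exactly when $\kappa^{n-1}<\bar\Gamma$. This is equivalent to $\lceil N/r\rceil\le\lceil\log_\kappa\bar\Gamma\rceil$, which gives the formula. ∎

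## IV. Extensions to Games over Communication Networks

Suppose now that the players exchange information only over a connected undirected graph. Let $a_{ij}\in\{0,1\}$ be its adjacency entries, with $a_{ii}=0$, and let $d_i$ and $\mathcal L$ be its degrees and Laplacian. As in [14] and [4], player $i$ keeps an estimate $\mathbf z_i=[z_{i1},\dots,z_{iN}]^T$ of $\mathbf x$, generated by
$$\dot z_{ij}=-\mu\Big(\sum_la_{il}(z_{ij}-z_{lj})+a_{ij}(z_{ij}-x_j)\Big),\qquad\mu>0.\tag{20}$$
The distributed strategies of [4] add $2N$ or $N$ states to (20) in order to estimate the velocities. However, $z_{ii}$ is player $i$'s own action as it returns through the network, and its lag already carries the velocity. We therefore set
$$u_i=-k\big(\mathcal P_i(\mathbf z_i)+y_i\big),\qquad y_i=\frac{\mu d_i}{N+1}(x_i-z_{ii}),\tag{21}$$
which adds neither states nor messages to (20).

**Theorem 5.** Suppose that Assumptions 1–3 hold, that the graph is connected and undirected, and that $k>h+(1+h^2)^2/(4m)$. There is $\mu^*$, depending only on $k,m,h$ and the graph, such that for $\mu>\mu^*$ the equilibrium $\mathbf x=\mathbf z_1=\dots=\mathbf z_N=\mathbf x^*$, $\mathbf v=0$ of (1), (20), (21) is globally exponentially stable.

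*Proof.* Let $S_j=\mathcal L+\operatorname{diag}(a_{1j},\dots,a_{Nj})$, which is positive definite by connectivity, and let $\psi^j=S_j^{-1}\mathbf 1$. Summing the rows of $S_j\psi^j=\mathbf 1$ gives $\sum_ia_{ij}\psi_i^j=N$. The $j$th row reads $d_j\psi_j^j-\sum_ia_{ji}\psi_i^j=1$. Hence
$$\psi_j^j=(N+1)/d_j>1.$$

Define $e^j\in\mathbb R^N$ by $e_i^j=x_j-z_{ij}$, and put $\eta^j=\mu e^j-\psi^jv_j$. From $\dot e^j=-\mu S_je^j+\mathbf 1v_j$ we get
$$\dot\eta^j=-\mu S_j\eta^j-\psi^ju_j,\qquad y_j=v_j+\eta_j^j/\psi_j^j.\tag{22}$$
Let $e$ and $\eta$ be the stacked vectors. Put $\tilde{\mathbf x}=\mathbf x-\mathbf x^*$, $\zeta=\mathbf v+\mathcal P(\mathbf x)$ and $E=(\tilde{\mathbf x},\zeta)$. Then
$$\mathbf u=-k(\zeta-\Delta),\qquad\Delta_i=\mathcal P_i(\mathbf x)-\mathcal P_i(\mathbf z_i)-\eta_i^i/\psi_i^i .$$

Write $\bar\psi=\max_j\|\psi^j\|$, $\lambda_0=\min_j\lambda_{\min}(S_j)$ and $C=h(1+h)\bar\psi$. We have $\mu\|e\|\le\|\eta\|+\bar\psi\|\mathbf v\|$ and $\|\mathbf v\|\le(1+h)\|E\|$. For $\mu\ge h$, it follows that
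$$\|\Delta\|\le h\|e\|+\|\eta\|\le2\|\eta\|+\frac C\mu\|E\|.\tag{23}$$
The function $V_1=\frac12\|E\|^2$, which is the one used in [4], satisfies
$$\begin{aligned}\dot V_1&\le-m\|\tilde{\mathbf x}\|^2+(1+h^2)\|\tilde{\mathbf x}\|\|\zeta\|-(k-h)\|\zeta\|^2+k\|\zeta\|\|\Delta\|\\&\le-\alpha\|E\|^2+k\|E\|\|\Delta\|,\end{aligned}$$
where the condition on $k$ provides $\alpha=\alpha(k,m,h)>0$. By (22), $V_2=\frac12\|\eta\|^2$ satisfies
$$\dot V_2\le-\mu\lambda_0\|\eta\|^2+k\bar\psi\|\eta\|(\|E\|+\|\Delta\|).$$

For $\mu\ge\max\{h,C,2kC/\alpha\}$, substituting (23) gives
$$\dot V_1+\dot V_2\le-\frac\alpha2\|E\|^2+2k(1+\bar\psi)\|E\|\|\eta\|-(\mu\lambda_0-2k\bar\psi)\|\eta\|^2.$$
The right side is negative definite once $\mu\lambda_0>2k\bar\psi+2k^2(1+\bar\psi)^2/\alpha$. For fixed $\mu$, the quantities $\|(E,\eta)\|$ and $\|(\tilde{\mathbf x},\mathbf v,e)\|$ bound each other up to constant factors, which completes the proof. ∎

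## V. A Numerical Example

The threshold $\Lambda$ can be checked by exact computation in the game
$$f_1=\tfrac32x_1^2+4x_1x_2,\qquad f_2=\tfrac32x_2^2-4x_1x_2.$$
This game has no potential, and $m=3$, $h=5$, $\Lambda=9$. Apply the single-filter strategy of Theorem 3 with $k_1=R\ge1$, $k_2=1$ and $a=\nu=1$. With $b=3(R+1)$, the closed-loop characteristic polynomial is
$$(s+1)(s^4+bs^2+25R)+s(2s^2+b).$$
The first column of its Routh array is
$$1,\quad1,\quad2,\quad\frac b2,\quad\frac{(9R-1)(R-9)}{b},\quad25R.$$
The loop is therefore exponentially stable exactly when $R>9$, in agreement with Theorems 1 and 3. At $R=9$ the polynomial has the factor $s^2+15$, which is an undamped oscillation of the kind used to prove Theorem 1.

## VI. Conclusions

For strongly monotone games with a Lipschitz pseudo-gradient, the least order of a velocity-free strategy of the form (2)–(3) is one, whatever the number of players. Any order below $N$ requires shared states and separated gains. The required separation has been determined exactly for potential games, and for local stability with one filter in general games. Over connected undirected networks, a sufficiently fast consensus protocol supplies the damping by itself.

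For general games, the exact threshold remains open for global convergence with $r<N$, and for local stability with $1<r<N$. There the base of the exponential lies between $\Lambda\sim4\kappa^2$ and $(9\kappa)^4$. The lower bounds do not cover time-varying or nonsmooth strategies, or adaptive ones whose rest state is not determined by the equilibrium.

## References

[1] A. R. Romano and L. Pavel, "Dynamic NE seeking for multi-integrator networked agents with disturbance rejection," arXiv:1903.02587, 2019.

[2] M. Bianchi and S. Grammatico, "Continuous-time fully distributed generalized Nash equilibrium seeking for multi-integrator agents," arXiv:1911.12266, 2019.

[3] L. Wen, Z. Ren, G. Zeng, L. Wang and A.-G. Wu, "Nash equilibrium seeking without agent communications," arXiv:2612.18109, 2026.

[4] M. Ye, J. Yin and L. Yin, "Nash equilibrium seeking for games in second-order systems without velocity measurement," arXiv:2006.09830, 2020.

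[5] Z. Deng and J. Luo, "Distributed Nash equilibrium seeking for noncooperative games of high-order nonlinear multi-agent systems over weight-unbalanced digraphs," arXiv:2112.08744, 2021.

[6] F. M. Brasch and J. B. Pearson, "Pole placement using dynamic compensators," *IEEE Transactions on Automatic Control*, vol. 15, no. 1, pp. 34–43, 1970.

[7] R. Ortega, A. Loría, R. Kelly and L. Praly, "On passivity-based output feedback global stabilization of Euler–Lagrange systems," *IEEE Conference on Decision and Control*, 1994.

[8] K. Veselić, "On linear vibrational systems with one dimensional damping," *Applicable Analysis*, vol. 29, pp. 1–18, 1988.

[9] F. Koerts, M. Bürger, A. van der Schaft and C. De Persis, "Topological and graph-coloring conditions on the parameter-independent stability of second-order networked systems," arXiv:1709.02629, 2017.

[10] S. Hart and A. Mas-Colell, "Uncoupled dynamics do not lead to Nash equilibrium," *American Economic Review*, vol. 93, no. 5, pp. 1830–1836, 2003.

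[11] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proceedings of the Cambridge Philosophical Society*, vol. 54, pp. 417–425, 1958.

[12] H. K. Khalil, *Nonlinear Systems*, 3rd ed., Prentice Hall, 2002.

[13] G. E. Dullerud and F. Paganini, *A Course in Robust Control Theory: A Convex Approach*, Springer, 2000.

[14] M. Ye and G. Hu, "Distributed Nash equilibrium seeking by a consensus based approach," *IEEE Transactions on Automatic Control*, vol. 62, no. 9, pp. 4811–4818, 2017.
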